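\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{mydef}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Undecidability of Discount-Optimal and Whittle Index Scheduling in Multichannel Queueing Systems with Constant Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parallel queues with infinite buffers and linear holding costs that share $M$ channels, a scheduled queue sending one batch of bounded size. The optimal policy of such a system is usually considered out of reach because general restless bandits are PSPACE-hard, although that result says nothing about these particular queues. We show that the problem is algorithmically unsolvable, already when each queue receives a constant number of packets per slot and the load is below capacity. For every rational discount factor and every $M\geq3$, we construct one fixed system in which no policy that is discount-optimal from all initial states is computable. In the same system, it is undecidable from which initial states the Whittle index policy is optimal. For the average cost, we consider the vanishing-discount limit of the Whittle index policy. With constant arrivals and load below capacity, its stability from a given initial state is decidable for $M\leq2$ and undecidable for every $M\geq3$. Our constructions use no routing, and each of their queues is indexable with a closed-form index. They rest on the fact that this index is the same in all states containing a full batch, which lets a queue act as an unbounded counter.
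\end{abstract}

\section{Introduction}

Choosing which users get the channels in each time slot is a basic means of controlling delay in a network. Kriouile, Larranaga and Assaad \cite{kla} model this choice by $N$ queues with infinite buffers and $M$ channels. A scheduled queue sends at most $R$ packets, and each waiting packet costs $a$ per slot, where $R$ and $a$ depend on the queue. The queues interact only through the number of channels, so this is a Restless Bandit Problem (RBP). As is customary, \cite{kla} invokes the PSPACE-hardness of RBPs \cite{pt} and turns to Whittle's heuristic \cite{whittle}. For uniform arrivals and a discount factor $\beta$, it shows that a queue holding a full batch has index $aR\beta/(1-\beta)$, whatever its length. Letting $\beta\to1$ then gives a policy for the average cost.

This approach leaves two questions open. First, is the optimal policy really out of reach? The reduction in \cite{pt} uses arms with specially designed transitions. Here each arm is a one-dimensional queue with a threshold structure and an explicit index, and with one channel and unit batches the $c\mu$ rule is optimal \cite{bvw}. Second, for a given finite system, can one check whether the Whittle index policy is optimal, or at least stable?

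We answer both questions for queues that receive a constant number of packets per slot. In all three results below, the load is strictly below capacity.
\begin{itemize}
\item For every rational $\beta\in(0,1)$ and every $M\geq3$, there is a fixed system with no computable $\beta$-optimal policy. In this system, the set of initial states from which the Whittle index policy is optimal is undecidable (Theorem~\ref{thm:opt}).
\item For every $M\geq3$, there is a fixed system for which no algorithm decides, given the initial state, whether the average-cost Whittle index policy keeps the queues bounded (Theorem~\ref{thm:stab}).
\item For $M\leq2$, this stability question is decidable (Theorem~\ref{thm:two}). Three channels is thus the exact threshold for it.
\end{itemize}
In the first two results, the only input that varies is the initial length of one queue.

The flat index found in \cite{kla} is the source of the difficulty. At the corresponding channel price, a queue is indifferent to service as long as it holds a full batch, and refuses service otherwise. It therefore behaves as a counter with a zero test. We combine two such counters with queues that provide a finite control, and we show that the Whittle index policy and the optimal policy both execute a prescribed program.

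Our arrivals differ from those of \cite{kla}. They take values in the same range $\{0,\dots,R-1\}$, but they are constant instead of uniform. The negative results therefore apply to every class of arrival laws that includes the constant ones, such as general i.i.d.\ arrivals. We make no claim about the uniform law alone, nor about computing policies that are optimal for the average cost.

\subsection{Related Work}
Most guarantees for the Whittle index policy concern the limit of many users, under an additional condition on the limiting dynamics \cite{ww,verloop}. The finite-buffer version of the model of \cite{kla} is studied in that limit in \cite{kal}. For finite systems with several servers, it is known that the $c\mu$ rule can be unstable \cite{kajs}.

On the complexity side, Papadimitriou and Tsitsiklis \cite{pt} proved that the control of closed queueing networks is EXP-complete and that general RBPs are PSPACE-hard. Among deterministic recurrent scheduling problems, a generalized maintenance problem is NP-hard \cite{bbns}, and pinwheel scheduling was recently shown to be PSPACE-complete \cite{pinwheel}. These results concern running time rather than computability. Undecidability is known for partially observed Markov decision processes \cite{mhc}, whereas our system is fully observed.

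The closest works are those of Gamarnik \cite{gamarnik} and Gamarnik and Katz \cite{gk}, who proved that the stability of a given policy is undecidable. The first uses generalized priority policies, which may idle and may depend arbitrarily on the set of empty buffers. The second uses static priorities in a deterministic network with routing, some finite buffers and some zero service times. We take from them the idea of storing counters in queues, and the notion of stability from a given initial state. In our setting, however, no packet ever moves between queues, the policy is dictated by the costs, and the main result is about optimal control. We also use the register machines of Minsky \cite{minsky} and their arithmetic encoding by Conway \cite{conway}.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:index} computes the Whittle indices. Section~\ref{sec:sim} builds the system that simulates a register machine. Sections~\ref{sec:stab} and~\ref{sec:opt} treat stability and optimality, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

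\section{System Model}\label{sec:model}

\subsection{System model description}
Time is slotted. A \emph{system} consists of $M$ channels and $N>M$ queues with infinite buffers. Queue $i$ has an integer transmission rate $R_i\geq2$ and a rational weight $a_i>0$. It receives $A_i\in\{1,\dots,R_i-1\}$ packets in every slot. We write $s_i(t)=1$ if it is served in slot $t$, and $s_i(t)=0$ if it is \emph{skipped}. Then
\begin{equation}\label{eq:dyn}
q_i(t+1)=\big(q_i(t)-R_is_i(t)\big)^++A_i,
\end{equation}
and an action must satisfy $\sum_is_i(t)\leq M$. A queue that starts empty stays in $\{0\}\cup\{A_i,A_i+1,\dots\}$, and we take this set as its state space. Queue $i$ is \emph{full} if $q_i\geq R_i$.

The load is $\rho=\sum_iA_i/R_i$, and we always have $\rho<M$. A periodic timetable that gives queue $i$ a fraction $A_i/R_i$ of the slots then keeps all queues bounded from any initial state.

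\subsection{Problem formulation}
A policy $\phi$ chooses each action as a function of the history. It is \emph{computable} if a Turing machine computes this function. A policy and an initial state $q$ determine a sequence of states and actions, called a \emph{run}. Its discounted and average costs are
\begin{align*}
J_\beta^\phi(q)&=\sum_{t\geq0}\beta^t\sum_ia_iq_i(t),\\
J^\phi(q)&=\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_ia_iq_i(t).
\end{align*}
A policy is \emph{$\beta$-optimal} if it minimizes $J_\beta^\phi(q)$ for every $q$. Such a policy exists, since there are finitely many actions and the queues grow at most linearly.

A run is \emph{stable} if its queues stay bounded. Under a stationary policy, either a state repeats or the cost per slot tends to infinity. Stability is then equivalent to $J^\phi(q)<\infty$.

\section{Relaxed Problem and Whittle's Index}\label{sec:index}

Replacing the channel constraint by a price $W\geq0$ per service separates the queues. We drop the subscript $i$. The value function of one queue satisfies
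\[
V(q)=aq+\min\big\{\beta V(q+A),\ W+\beta V((q-R)^++A)\big\}.
\]
The gain from serving it is
\begin{equation}\label{eq:G}
G(q)=\beta V(q+A)-W-\beta V((q-R)^++A).
\end{equation}
If $G(q)$ has the sign of $w(q)-W$ for all $q$ and $W$, then the queue is indexable and $w$ is its Whittle index. We only need two types of queues.

\begin{proposition}\label{prop:index}
Let $A\in\{1,R-1\}$. Then $G(q)$ has the sign (positive, zero or negative) of $w(q)-W$, where
\[
w(q)=\begin{cases}
a\sum_{k=1}^{q}(q+1-k)\beta^k, & q<R,\\[2pt]
\bar w:=aR\beta/(1-\beta), & q\geq R.
\end{cases}
\]
The index is strictly increasing up to $q=R$. Moreover:

(a) For fixed $W$, the nonzero values of $|G|$ are bounded away from zero.

(b) If $W\geq\bar w$, then $G(q)=\bar w-W$ for $q\geq R$.

(c) If $w(R-1)<W<\bar w$, then
\[
G(R-1)=\frac{1-\beta}{1-\beta^R}\big(w(R-1)-W\big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:index}.\end{proof}

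The value $\bar w$ is the one obtained in \cite{kla} for uniform arrivals. As $\beta\to1$, we have $(1-\beta)\bar w\to aR$, while $w(q)\to aq(q+1)/2$ for $q<R$. Following \cite{kla}, we define the average-cost policy by the order of these limits.

\begin{mydef}
The policy $WI_\beta$ serves the $M$ queues with the largest indices. The policy $WI_1$ ranks the full queues first, by decreasing $a_iR_i$, and then the others, by decreasing $a_iq_i(q_i+1)/2$. It serves the first $M$. Both policies break ties by a fixed order of the queues.
\end{mydef}

\section{Simulation of a Register Machine}\label{sec:sim}

Let $\varphi_e$ be the $e$-th partial computable function, and put
\begin{align*}
E_2&=\{e:\varphi_e(e)=0\},\\
E_5&=\{e:\varphi_e(e)\text{ is defined and nonzero}\}.
\end{align*}
The set $E_2\cup E_5$ is the halting set. No decidable set contains $E_2$ and avoids $E_5$, since an index $e$ of its indicator function could be neither inside nor outside it. In particular, $E_5$ is undecidable. The next lemma is a form of Conway's encoding \cite{conway}, and it explains the subscripts.

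\begin{Lemma}\label{lem:conway}
There are an integer $m\geq70$, positive integers $f_r,d_r$ for $0\leq r<m$ with $d_r\mid\gcd(r,m)$, and a computable sequence of positive integers $n_e$, such that the map
\[
g(n)=f_r\,n/d_r,\qquad r=n\bmod m,
\]
has the following properties.

(a) $f_r=d_r=1$ for $r\in\{2,3,4,5\}$.

(b) If $e\in E_b$ with $b\in\{2,5\}$, the orbit of $n_e$ reaches the fixed point $b$, and no earlier term has its residue in $\{2,3,4,5\}$.

(c) If $e\notin E_2\cup E_5$, the orbit is unbounded, and no term has its residue in $\{2,3,4,5\}$.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:conway}.\end{proof}

\subsection{Column programs}
We first compute $g$ with instructions that queues can carry out. Fix an odd integer $P\geq m+5$. A \emph{configuration} $(j;x,y)$ consists of a \emph{column} $j\in\mathbb Z_P$ and two nonnegative integers.

\begin{mydef}
For $i\in\mathbb Z_P$ and $v\in\mathbb Z^2$, the instruction $[i;v]$ does nothing if $j\neq i$. If $j=i$, it adds $v$ to $(x,y)$. If one coordinate is then $-1$ and the other is nonnegative, the $-1$ is replaced by $0$ and the column becomes $j-1$. Any other result with a negative coordinate is undefined.
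\end{mydef}

Let $\mathsf T_x(i)$ stand for $[i;(-1,0)]$ followed by $[i;(1,0)]$. This pair moves the column from $i$ to $i-1$ if $x=0$, and has no other effect. Define $\mathsf T_y(i)$ in the same way. One \emph{pass} of our program has three parts.
\begin{enumerate}
\item For $r=0,\dots,m-1$, execute
\[
\mathsf T_x(m),\mathsf T_x(m-1),\dots,\mathsf T_x(r+1),\ [m;(-1,1)].
\]
\item For $r=0,\dots,m-1$, execute $[r;(f_r,-d_r)]$.
\item Execute
\[
\mathsf T_y(m-1),\dots,\mathsf T_y(0),\ \mathsf T_y(P-1),\dots,\mathsf T_y(m+1).
\]
\end{enumerate}
We insert instructions with $v=0$ so that the $\ell$-th instruction has the form $[\ell\bmod P;v_\ell]$ and the length $K$ of a pass is a multiple of $P$. In particular $v_1=0$. The program repeats this pass forever.

A configuration is \emph{admissible} if either $j=m$, $m\mid y$ and $x+y\geq1$, or $j=r\in\{0,\dots,m-1\}$, $x,y\geq1$ and $d_r\mid y$.

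\begin{proposition}\label{prop:program}
(a) A pass started in an admissible configuration is well defined and ends in an admissible configuration.

(b) For each $\ell\leq K$, there is a pair of consecutive columns, called the \emph{vacant pair}, that no such pass occupies just before its $\ell$-th instruction.

(c) Let $n\geq1$ and $r=n\bmod m$. A positive number of passes takes $(m;n,0)$ to $(m;g(n),0)$. Each of them starts in column $m$ or $r$. If $n>d_r$, at least one starts in column $r$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:program}.\end{proof}

\subsection{The queueing system}\label{sec:system}
Let $M=3$. The system has two \emph{counters} $X$ and $Y$, a \emph{filler} $F$, a \emph{head} $H$, and finitely many \emph{clocks}. Table~\ref{tab:queues} gives their parameters, with $R_X$, $R_Y$ and $L$ to be chosen below. It also declares some states \emph{urgent} and some \emph{optional}. All other states are \emph{dormant}.

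\begin{table}[t]
\centering
\caption{The queues of the construction}\label{tab:queues}
\begin{tabular}{c|cc|cc}
Queue & $A$ & $R$ & Urgent & Optional\\ \hline
clock & $1$ & $L$ & $q\geq L$ & never\\
$X$ & $R_X-1$ & $R_X$ & never & $q\geq R_X$\\
$Y$ & $R_Y-1$ & $R_Y$ & never & $q\geq R_Y$\\
$F$ & $1$ & $2$ & $q\geq2$ & $q=1$\\
$H$ & $1$ & $P$ & $q\geq P$ & $q=P-1$
\end{tabular}
\end{table}

\begin{mydef}
An action is \emph{legal} if it uses all channels, serves every urgent queue and serves no dormant queue. The rule $\Pi$ serves the urgent queues, and gives the remaining channels to the optional queues in the order $X,Y,F,H$.
\end{mydef}

The column is stored in the phase of the head, $j=t-q_H(t)\bmod P$. The head is urgent in the slots $t\equiv j\pmod P$, and serving it one slot early decreases $j$ by one. In most slots $\Pi$ serves $X$, $Y$ and $F$. The head can thus be served early only when a counter is not full, and this is our zero test.

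Under legal actions, a clock takes a channel once every $L$ slots. A slot in which one or two clocks are urgent is a \emph{single} or \emph{double pulse}. The filler can give up its channel, but not twice in a row. Hence the number of times that a pulse makes a counter skip depends on the column, as Table~\ref{tab:pulses} shows (it is verified in Appendix~\ref{app:sim}). Each skip leaves one more batch in the counter.

\begin{table}[t]
\centering
\caption{Skips of $(X,Y)$ caused by a pulse in a slot $t\equiv c\pmod P$}\label{tab:pulses}
\begin{tabular}{c|cccc}
 & $j=c-1$ & $j=c$ & $j=c+1$ & other $j$\\ \hline
single & $(0,1)$ & $(0,1)$ & $(0,1)$ & $(0,0)$\\
double & $(1,1)$ & $(1,1)$ & $(0,2)$ & $(0,1)$
\end{tabular}
\end{table}

With $\nu_1(c)$ single and $\nu_2(c)$ double pulses of residue $c$, the total numbers of skips $\sigma(j)=(\sigma_X(j),\sigma_Y(j))$ are
\begin{equation}\label{eq:sigma}
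\begin{aligned}
\sigma_X(j)&=\nu_2(j)+\nu_2(j+1),\\
\sigma_Y(j)&=\nu_1(j-1)+\nu_1(j)+\nu_1(j+1)\\
&\quad+\nu_2(j-1)+\textstyle\sum_c\nu_2(c).
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:pulses}
There is an integer vector $u=(u_X,u_Y)$, with $2\leq u_X<u_Y$ and $u_Xu_Y$ coprime to $P$, that has the following property. For each $\ell\leq K$ there are nonnegative integer functions $\nu_1,\nu_2$ on $\mathbb Z_P$ such that
\[
\sigma(j)=u+v_\ell\ind{j\equiv\ell}
\]
for all $j$ outside the $\ell$-th vacant pair.
\end{Lemma}
\begin{proof}See Appendix~\ref{app:pulses}.\end{proof}

Choose a large multiple $T$ of $u_Xu_Y$ with $T\equiv1\pmod P$, and set
\[
R_X=T/u_X,\qquad R_Y=T/u_Y,\qquad L=KT.
\]
\emph{Stage} $\ell$ consists of the slots $(\ell-1)T+\theta$ with offset $0\leq\theta<T$. In each stage $\ell\leq K$, we place the pulses given by Lemma~\ref{lem:pulses} at offsets in $[3P,R_Y-P]$, at least $P$ slots apart. They fit when $T$ is large, because their number does not depend on $T$.

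For a pulse in slot $t_C$ we create one or two clocks. Their \emph{nominal} length at time $t$ is the element of $\{1,\dots,L\}$ congruent to $t-t_C$ modulo $L$. There are at most $2L/P$ clocks, so
\begin{equation}\label{eq:load}
\rho<2+\tfrac12+\tfrac3P<3-\tfrac2L.
\end{equation}

The state at the first slot $t$ of a stage \emph{encodes} $(j;x,y)$ if
\begin{gather*}
q_X=R_X(x+2)-2,\qquad q_Y=R_Y(y+2)-2,\\
1\leq q_H\leq P,\qquad t-q_H\equiv j\pmod P,
\end{gather*}
the clocks have their nominal lengths, and either $q_F=1$ or $(q_F,q_H)=(2,1)$. Let $q^e$ be the state that encodes $(m;n_e,0)$ at time $0$. Only its coordinate $q_X$ depends on $e$.

\begin{mydef}\label{def:regular}
A run is \emph{regular} if:

(R1) it follows $\Pi$, all its actions are legal, and $1\leq q_F\leq2$ and $1\leq q_H\leq P$ at all times;

(R2) at most two clocks are urgent in any slot, and the pulses are at least $P$ slots apart;

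(R3) whenever a counter is not full, $q_H=P-1$, and there is no pulse in that slot or in the $P-2$ preceding ones.
\end{mydef}

\begin{proposition}\label{prop:sim}
The run of $\Pi$ from $q^e$ is regular. For every $\ell\geq0$, its state at time $\ell T$ encodes the configuration that the program reaches from $(m;n_e,0)$ after $\ell$ instructions.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sim}.\end{proof}

For $M>3$, we add $(M-3)L$ clocks, with phases such that exactly $M-3$ of them are urgent in each slot. We do not count them in the pulses. They raise the load by $M-3$ and occupy $M-3$ channels in every legal action. The arguments are otherwise unchanged, so we write them for $M=3$.

\section{Stability of the Whittle Index Policy}\label{sec:stab}

With suitable weights, $WI_1$ coincides with $\Pi$ on regular runs. This gives our first result.

\begin{thm}\label{thm:stab}
For every $M\geq3$, there is a system with $M$ channels, constant arrivals $A_i\in\{1,R_i-1\}$, integer weights and $\rho<M$, for which the set of initial states from which $WI_1$ is stable is undecidable. This remains true when all initial queue lengths but one are fixed.
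\end{thm}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

Equivalently, no algorithm can tell whether the average cost of $WI_1$ is finite. We now show that the third channel is necessary.

\begin{mydef}
A policy is \emph{full-first} if its action is a function of $(\min\{q_i,R_i\})_i$, and it skips a full queue only when it serves $M$ full queues.
\end{mydef}

Such a policy is described by a finite table, and $WI_1$ is an example.

\begin{thm}\label{thm:two}
There is an algorithm that takes a system with constant arrivals and $\rho<M\leq2$, a full-first policy and an initial state, and decides whether the run is stable.
\end{thm}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\section{Optimal Policy for the Discounted Cost}\label{sec:opt}

We now choose weights that leave an optimal scheduler no choice but to run the program. Fix a rational $\beta\in(0,1)$, put $\eta=(1-\beta)^2/4$, and take $P$ in Section~\ref{sec:sim} so large that
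\begin{equation}\label{eq:P}
2\beta^{P-1}/(1-\beta)<\eta^2 .
\end{equation}

\begin{mydef}
Weights $a_i^0$ are \emph{balanced} if the Whittle index is larger than $1$ in every urgent state, equal to $1$ in every optional state, and smaller than $1$ in every dormant state.
\end{mydef}

Rational balanced weights exist by Proposition~\ref{prop:index}, since the index is proportional to the weight. The flat index is essential here, because a counter has infinitely many optional states. We break the ties among the optional queues by using the weights $a_i=\pi_ia_i^0$, where
\begin{equation}\label{eq:pi}
\pi_X=1+\epsilon(\eta+\eta^2),\quad \pi_Y=1+\epsilon\eta,\quad \pi_H=1-\epsilon,
\end{equation}
and $\pi_i=1$ for all other queues.

\begin{proposition}\label{prop:opt}
Consider the queues of Table~\ref{tab:queues}, with any number of clocks, and possibly a further queue with $A=1$ that is dormant in all states. Assume \eqref{eq:P}, and let the weights $a_i^0$ be balanced. Then, for all small enough $\epsilon>0$, every regular run is the unique run that minimizes the discounted cost from its initial state. It is also the run of $WI_\beta$.
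\end{proposition}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

It remains to make one decision depend on the outcome of the whole computation. In the first slot, we offer the scheduler two possible phases for one additional clock. They cost exactly the same unless the program halts, and in that case the output determines which one is cheaper.

\begin{thm}\label{thm:opt}
For every rational $\beta\in(0,1)$ and every $M\geq3$, there is a system with $M$ channels, constant arrivals $A_i\in\{1,R_i-1\}$, integer weights and $\rho<M$, such that:

(a) no $\beta$-optimal policy is computable;

(b) the set of initial states from which $WI_\beta$ minimizes the discounted cost is undecidable.

Both statements already hold for a family of initial states that differ only in the length of one queue.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Theorem~\ref{thm:opt} concerns exact optimality. Truncating the horizon gives a computable policy whose discounted cost is within any prescribed positive error of the optimum.

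\section{Conclusion}\label{sec:concl}
For parallel batch-service queues with constant arrivals and at least three channels, we showed that a discount-optimal policy need not be computable. We also showed that neither the discounted optimality nor the average-cost stability of the Whittle index policy can be decided from the initial state. Indexability, threshold structure and closed-form indices therefore do not make a restless bandit solvable. For stability below capacity, three is the exact number of channels at which undecidability begins. It remains open whether Theorem~\ref{thm:opt} holds with fewer channels, and whether it holds when all arrival laws are nondegenerate.

\appendices

\section{Proof of Proposition \ref{prop:index}}\label{app:index}
For $q<R$, the function $w$ is strictly increasing and $w(q)\leq aq\beta/(1-\beta)<\bar w$. State $0$ is never revisited and $G(0)=-W$, so we consider only $q\geq A$.

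We take for $V$ the cost of a candidate policy, define $G$ by \eqref{eq:G}, and check that $G$ has the stated signs. Then $V$ solves the Bellman equation. Since it grows linearly, it is the optimal value function.

If $W\geq\bar w$, the candidate never serves. Then $V$ is affine with slope $a/(1-\beta)$, and
\[
G(q)=a\beta\min\{q,R\}/(1-\beta)-W.
\]
This gives the signs, as well as (a) and (b).

Now let $W<\bar w$. Let $n\in\{A,\dots,R\}$ be the least state with $w(n)\geq W$. The candidate serves exactly when $q\geq n$.

1) \emph{$A=1$ and $q<R$.} Put $U=W+\beta V(1)$. Following one cycle gives $(1-\beta^n)U=W+a\sum_{k=1}^nk\beta^k$. We have $G(q)=\beta V(q+1)-U$ and
\[
V(q+1)=a(q+1)+U+\ind{q+1<n}G(q+1).
\]
Hence $G(q)=h(q)+\beta\ind{q+1<n}G(q+1)$, where
\begin{align*}
h(q)&=\beta a(q+1)-(1-\beta)U\\
&=\frac{1-\beta}{1-\beta^n}\Big(a\sum_{k=1}^n(q+1-k)\beta^k-W\Big).
\end{align*}
The function $h$ is strictly increasing. For $q\in\{n-1,n\}$ with $q<R$, the expression in parentheses equals $w(q)-W$. This gives the signs for $q\geq n-1$, and also (c). For $q<n-1$, downward induction gives $G(q)<0$.

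2) \emph{$A=R-1$ and $q=R-1$.} Write $G_*=\ind{n=R}G(R-1)$. Then
\[
(1-\beta)V(R-1)=a(R-1)+W+G_*.
\]
From state $2R-2$, the queue is served $R-1$ times, loses one packet in each slot, and reaches $R-1$. Therefore
\[
V(2R-2)-V(R-1)=\sum_{k=0}^{R-2}\beta^k\big(a(R-1-k)-G_*\big).
\]
By \eqref{eq:G}, $G(R-1)=w(R-1)-W-G_*\sum_{k=1}^{R-1}\beta^k$. This gives the sign and (c).

3) \emph{$q\geq R$.} Put $z=q+A-R$, so that $A\leq z<q$. Then
\begin{align*}
V(z+R)&=a(z+R)+W+\beta V(z+A),\\
V(z)&=az+\beta V(z+A)-\ind{z\geq n}G(z).
\end{align*}
It follows that $G(q)=(1-\beta)(\bar w-W)+\beta\ind{z\geq n}G(z)$. By induction, $G(q)\geq(1-\beta)(\bar w-W)>0$. As there are finitely many states below $R$, this also proves (a).

\section{Proof of Lemma \ref{lem:conway}}\label{app:conway}
In each non-halting state, a register machine either increments a register, or tests a register and decrements it if it is positive. The next state may depend on the result of the test. These machines compute all partial computable functions \cite{minsky}.

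Take a machine that, on input $e$, simulates $\varphi_e(e)$ and counts the simulated steps in a separate register. If the simulation ends, the machine empties all registers and enters one of two halting states, according to whether $e\in E_2$ or $e\in E_5$.

Label the halting states by the primes $2$ and $5$, respectively. Label the other states and the registers by distinct primes that are at least $7$. Let $m$ be the product of all labels. If the machine is in state $p$ and register $p_k$ contains $z_k$, its code is $p\prod_kp_k^{z_k}$. Let $n_e$ be the initial code.

The residue $r$ of a code modulo $m$ shows which labels divide it. It therefore determines the state and the result of any test. A step from state $p$ to state $p'$ multiplies the code by $p'p_k/p$, $p'/(pp_k)$ or $p'/p$, and the denominator divides both $r$ and $m$. We use this fraction as $f_r/d_r$ when exactly one state label divides $r$ and that state is non-halting. Otherwise we put $f_r=d_r=1$.

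The residue of a non-halting code is divisible by a prime that is at least $7$, so it is not in $\{2,3,4,5\}$. The halting codes are $2$ and $5$. If the machine never halts, its step counter is unbounded. This proves (a)--(c).

\section{Proof of Proposition \ref{prop:program}}\label{app:program}
Suppose that the pass starts in column $m$ with $x\geq m$. Part 1 moves $m$ units from $x$ to $y$, and Parts 2 and 3 do nothing. The result is admissible.

Suppose that it starts in column $m$ with $x=r<m$. The first $r$ iterations of Part 1 move $r$ units from $x$ to $y$. The tests of the next iteration take the column down to $r$. The rest of Part 1 involves only columns above $r$. After Part 1 the column is therefore $r$, and $y$ is positive and congruent to $r$ modulo $m$. In particular $d_r\mid y$.

If the pass starts in a column $r<m$, then $x\geq1$ and Part 1 has no effect. Again $y$ is a positive multiple of $d_r$.

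In the last two cases, Part 2 adds $(f_r,-d_r)$, after which $x\geq1$ and $y\geq0$. If $y>0$, Part 3 has no effect. If $y=0$, it takes the column through $r-1,\dots,0,P-1,\dots,m+1$ to $m$. Both results are admissible, which proves (a).

The columns $m+1,\dots,P-1$ are visited only in Part 3. Such a column $i$ is occupied only after the first instruction of $\mathsf T_y(i+1)$ and until the first instruction of $\mathsf T_y(i)$. At a given point of the pass, at most one of them is therefore possible. Hence $\{m+1,m+2\}$ or $\{m+3,m+4\}$ is vacant, which proves (b).

From $(m;n,0)$, the program moves all $n$ units to $y$ and enters column $r$. It then adds $(f_r,-d_r)$ once per pass, $n/d_r$ times in all, and returns to column $m$ with $(x,y)=(g(n),0)$. Every addition except the first occurs in a pass that starts in column $r$. This proves (c).

\section{Proof of Lemma \ref{lem:pulses}}\label{app:pulses}
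Fix $\ell$, with vacant pair $\{i-1,i\}$. We first solve $\sigma(j)=v_\ell\ind{j\equiv\ell}$ for $j=i+1,\dots,i+P-2$, allowing negative integers.

Set $\nu_1$ and $\nu_2$ to zero at $i$ and $i+1$. Taking the values of $j$ in order, the first equation of \eqref{eq:sigma} determines $\nu_2(j+1)$, which has coefficient one. Once $\nu_2$ is known, the second equation determines $\nu_1(j+1)$ in the same way.

Now add a constant $\Lambda$ to all values of $\nu_1$ and $\nu_2$. This adds $u=\Lambda(2,P+4)$ to every $\sigma(j)$. Take for $\Lambda$ a power of two that makes all values nonnegative for all $\ell\leq K$. Since $P$ is odd, $u_Xu_Y$ is coprime to $P$.

\section{Proof of Proposition \ref{prop:sim}}\label{app:sim}
We first analyze a single stage.

\begin{Lemma}\label{lem:stage}
Let the state at the start of stage $\ell$ encode $(j;x,y)$. Let the pulses of the stage be single or double, at least $P$ slots apart, and at offsets in $[P,R_Y-P]$. Write $\sigma(j)=u+v$. Suppose that $[j;v]$ is defined at $(j;x,y)$, and that $j\equiv\ell$ if it changes the column. Then $\Pi$ satisfies (R1)--(R3) during the stage, and the next state encodes the result of $[j;v]$.
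\end{Lemma}

\begin{proof}
Let $k(t)$ be the number of urgent clocks. As long as both counters are full, $\Pi$ serves the head exactly in the slots $t\equiv j$. It skips
\[
\kappa(t)=k(t)+s_H(t)
\]
of the queues $F,Y,X$, in this order, passing over $F$ if $F$ is urgent. If $F$ is urgent in slot $t$, then slot $t-1$ was a pulse or a head service. Slot $t$ cannot then be both, so $\kappa(t)\leq2$. All these actions are therefore legal.

A head service that is not within one slot of a pulse skips only $F$. The same holds for a single pulse that is not within one slot of a head service, while such a double pulse skips $F$ and $Y$. For a pulse of residue $c$, the sets skipped in the remaining cases are as follows:
\begin{center}
\begin{tabular}{c|cc}
 & single & double\\ \hline
$j=c-1$ & $\{F\}$, then $\{Y\}$ & $\{F\}$, then $\{Y,X\}$\\
$j=c$ & $\{F,Y\}$ & $\{F,Y,X\}$\\
$j=c+1$ & $\{F\}$, then $\{Y\}$ & $\{F,Y\}$, then $\{Y\}$
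\end{tabular}
\end{center}
This is Table~\ref{tab:pulses}.

We now check that the counters are full. Consider $X$; the argument for $Y$ is the same. Its length falls by one when it is full and served, and rises by $R_X-1$ when it is skipped. It starts at $2R_X-2$ or more, so it is full at all offsets $\theta\leq R_X-2$. All skips listed above occur by offset $R_Y-P+1$, which is less than both $R_X-2$ and $R_Y-2$. Their number is $u_X+v_X$, and $u_XR_X=T$. By induction on $\theta$, for $R_X-1\leq\theta\leq T-1$ we get
\[
q_X=R_X(x+v_X+2)-1+(T-1-\theta).
\]
As $x+v_X\geq-1$, the counter is full unless $\theta=T-1$ and $x+v_X=-1$.

If $x+v_X\geq0$, then $X$ is served in the last slot and ends at $R_X(x+v_X+2)-2$. If $x+v_X=-1$, it has $R_X-1$ packets, is skipped, and ends at $2R_X-2$, which encodes $0$.

If both counters are full in the last slot, the column does not change. In that slot $F$ is skipped only if the head is served, so the condition on $(q_F,q_H)$ holds afterwards.

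Otherwise exactly one counter is not full, and $j\equiv\ell\equiv\ell T$. In the last slot $\ell T-1$ we then have $q_H=P-1$, and the latest pulse was at least $P-1$ slots earlier. The rule $\Pi$ serves the other counter, $F$ and $H$, which is legal. At time $\ell T$ we have $q_F=q_H=1$, so the column is $j-1$.
\end{proof}

The pulses repeat every $K$ stages, with the same residues because $P\mid L$. By Proposition~\ref{prop:program}, every instruction is defined and the column is never in the vacant pair. Lemma~\ref{lem:pulses} thus gives $v=v_\ell\ind{j\equiv\ell}$ in stage $\ell$, where the subscript is read modulo $K$. The proposition follows from Lemma~\ref{lem:stage} by induction on $\ell$.

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
Take the system of Section~\ref{sec:system}. Give weight $1$ to the counters and the clocks, and set $a_H=L^2$ and $a_F=L^2P^2$.

Every urgent queue is full and has $a_iR_i\geq L>R_X>R_Y$. So $WI_1$ ranks the urgent queues first, followed by $X$ and $Y$ when these are full. Among the queues that are not full, the quantity $a_iq_i(q_i+1)/2$ equals $L^2P^2$ for an optional filler. It is smaller than this for the head, larger than $L^2$ for an optional head, and smaller than $L^2$ for a counter or a clock. Hence $WI_1$ agrees with $\Pi$ on every regular run, and Proposition~\ref{prop:sim} describes its run from $q^e$.

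If $e\in E_2\cup E_5$, the orbit of $n_e$ reaches a fixed point. By Proposition~\ref{prop:program}(c) the program becomes periodic, so the run is stable. Otherwise the orbit is unbounded, and so is $q_X$. Since $e\mapsto q^e$ is computable, an algorithm for stability would decide the halting set.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Let $S=\sum_iq_i/R_i$. It rises by at most $\rho$ in any slot, and falls by $M-\rho$ when at least $M$ queues are full. If $M=1$, it can rise only when $S<N$, so every run is stable.

Let $M=2$. The algorithm simulates the run until it finds times $t<t'$ for which one of the following holds:

(i) $q(t')=q(t)$;

(ii) some queue $i$ is full throughout $[t,t']$, $q_i(t')>q_i(t)$, and every other queue has the same length at $t$ and $t'$.

In case (i) the run is periodic, hence stable. In case (ii) the policy does not see the additional packets in queue $i$. The actions then repeat with period $t'-t$, and the run is unstable. A stable run always produces (i), so it remains to show that an unstable run produces (ii).

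Let $t_1<t_2<\cdots$ be the times at which at most one queue is full. There are infinitely many, since $S\geq0$. With $S_k=S(t_k)$, we have
\begin{equation}\label{eq:Sk}
S_{k+1}\leq S_k+2-(2-\rho)(t_{k+1}-t_k).
\end{equation}
Moreover $S\leq S_k+2$ on $[t_k,t_{k+1}]$. In an unstable run, the sequence $S_k$ is therefore unbounded.

Put $Q=\prod_iR_i$ and $\Theta=(2Q+4)/(2-\rho)$, and fix $\Lambda>\max\{S_1,N+1+\Theta\}$. Let $k_1$ be the first index with $S_{k_1}\geq\Lambda+2Q+2$. Let $k_0$ be the last index before $k_1$ with $S_{k_0}<\Lambda$. For $k_0<k<k_1$ we have $\Lambda\leq S_k<\Lambda+2Q+2$. By \eqref{eq:Sk}, consecutive times $t_k$ in this range are at most $\Theta$ apart.

At each of these times exactly one queue $i$ is full, and $q_i/R_i>\Lambda-N>\Theta+1$. It loses at most one batch per slot, so it stays full until the next such time. Hence one and the same queue is full throughout $[t_{k_0+1},t_{k_1-1}]$.

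For $n=0,\dots,Q$, take the first index after $k_0$ with $S_k\geq\Lambda+2n$. Since $S_{k+1}<S_k+2$, these $Q+1$ indices are distinct and below $k_1$, and $S_k$ increases strictly along them. The queues that are not full have at most $Q$ joint states. Two of these indices therefore give (ii).

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}
The index of each queue takes finitely many values. For small $\epsilon$, the weights \eqref{eq:pi} thus rank the urgent states first, then the optional states in the order $X,Y,F,H$, and then the dormant states. So a regular run is a run of $WI_\beta$.

1) \emph{Decomposition of the cost.} Let $V_i$ be the value function of queue $i$ with weight $a_i$ and price $\pi_i$. It equals $\pi_i$ times the value function with weight $a_i^0$ and price $1$. Along any run, put
\[
\Delta_i(t)=a_iq_i(t)+\pi_is_i(t)+\beta V_i(q_i(t+1))-V_i(q_i(t)).
\]
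This is $0$ if $s_i(t)$ is optimal for the single queue, and $|G_i(q_i(t))|$ otherwise. Define
\begin{align*}
p(t)&=\textstyle\sum_i\Delta_i(t)+M-\sum_is_i(t),\\
\lambda(t)&=\eta\,(1-s_Y(t))+(\eta+\eta^2)(1-s_X(t)),\\
\psi(t)&=s_H(t)+\lambda(t).
\end{align*}
Note that $0\leq\lambda\leq3\eta$ and $0\leq\psi\leq2$. In $\sum_t\beta^t\Delta_i(t)$ the terms in $V_i$ telescope. With \eqref{eq:pi}, this gives
\begin{equation}\label{eq:decomp}
J_\beta=C(q(0))+\sum_{t\geq0}\beta^t\big(p(t)+\epsilon\psi(t)\big),
\end{equation}
where $C(q)=\sum_iV_i(q_i)-(M+2\epsilon\eta+\epsilon\eta^2)/(1-\beta)$ does not depend on the actions.

The weights $a_i^0$ are balanced, so $p(t)=0$ exactly when the action is legal. By Proposition~\ref{prop:index}(a), there is $\delta>0$, independent of $\epsilon\leq1/2$, such that $p(t)\geq\delta$ for every illegal action. We require
\begin{equation}\label{eq:eps}
2\epsilon/(1-\beta)<\beta^P\delta.
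\end{equation}

2) \emph{The first deviation.} Compare a regular run with another run from the same state, whose quantities we mark with a prime. Let $\tau$ be the first slot in which their actions differ, and let $I=\{\tau,\dots,\tau+P-2\}$.

If the other run takes an illegal action in $I$, it costs strictly more by \eqref{eq:decomp} and \eqref{eq:eps}. Assume therefore that it is legal throughout $I$. By \eqref{eq:P}, it suffices to prove
\begin{equation}\label{eq:window}
\sum_{t\in I}\beta^{t-\tau}\big(\psi'(t)-\psi(t)\big)\geq\eta^2 .
\end{equation}
The two runs have the same pulses in $I$. In each slot of $I$, the regular run skips exactly $\kappa=k+s_H$ of the queues $X,Y,F$, where $k$ is the number of urgent clocks. The other run skips $\kappa'=k+s_H'$ of them. The set $I$ contains at most one pulse and at most one head service of the regular run.

Both counters are full at $\tau$. Indeed, otherwise (R3) would leave only three non-dormant queues, and hence only one legal action. The regular run thus serves the head at $\tau$ only if it is urgent, so $s_H'(\tau)\geq s_H(\tau)$.

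3) \emph{The case $s_H'(\tau)>s_H(\tau)$.} The head is optional at $\tau$, and the regular run serves it at $\tau+1$. The sum in \eqref{eq:window} is then at least
\[
1-\beta-\frac{3\eta}{1-\beta}=\frac{1-\beta}{4}\geq\eta^2 .
\]

4) \emph{The case $s_H'(\tau)=s_H(\tau)$.} The actions differ, so $\kappa(\tau)\geq1$, and $\tau$ is a pulse or a head service. By (R3), both counters are full throughout $I$ in the regular run. That run therefore serves the head in $I$ only when it is urgent, and the other run must serve it no later. The terms in $s_H$ thus make a nonnegative contribution to \eqref{eq:window}, and it remains to bound the terms in $\lambda$.

At most one slot $t\in I\setminus\{\tau\}$ has $\kappa(t)\geq1$, and this slot is not both a pulse and a head service. If $t\geq\tau+2$, then $F$ is optional at $t$. The regular run then skips a counter only if $t$ is a double pulse, and it skips only $Y$. At a double pulse, every legal action skips a counter. Hence $\lambda'(t)\geq\lambda(t)$ for all $t\in I$ with $t\geq\tau+2$.

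The head has the same length in both runs at $\tau+1$, so $\kappa'(\tau+1)\geq\kappa(\tau+1)$. Two possibilities remain.

If $s_F'(\tau)=s_F(\tau)$, then at $\tau$ the regular run skips $Y$ and serves $X$, and the other run does the opposite. So $\lambda'(\tau)-\lambda(\tau)=\eta^2$. At $\tau+1$ the filler has the same length in both runs, and $\Pi$ skips the queues that contribute least to $\lambda$. Hence $\lambda'(\tau+1)\geq\lambda(\tau+1)$, and \eqref{eq:window} follows.

If $s_F'(\tau)\neq s_F(\tau)$, then $F$ is optional at $\tau$, and it is the regular run that skips it. The other run skips one more counter, so $\lambda'(\tau)-\lambda(\tau)\geq\eta$. At $\tau+1$ it skips at most one counter fewer than the regular run, so $\lambda'(\tau+1)-\lambda(\tau+1)\geq-(\eta+\eta^2)$. The sum in \eqref{eq:window} is therefore at least
\[
\eta-\beta(\eta+\eta^2)\geq\eta(1-\beta-\eta)\geq\eta^2 .
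\]

\section{Proof of Theorem \ref{thm:opt}}\label{app:main}
1) \emph{The system.} Take the system of Section~\ref{sec:system}, with $P$ satisfying \eqref{eq:P} and with rational balanced weights. Let $\delta_0$ be its constant $\delta$ from Appendix~\ref{app:opt}. Add two queues $B$ and $Z$, both with $A=1$ and $R=L$. By \eqref{eq:load}, the load stays below capacity. For a rational $\gamma>0$, choose their weights so that
\[
w_Z(L)=1-\gamma,\qquad w_B(L-1)=1-\gamma\,\frac{1-\beta^L}{1-\beta}.
\]
Take $\gamma$ so small that $2\gamma\leq\delta_0$, that $w_B(L)>1$, and that $1-\gamma$ exceeds all dormant indices of the original queues. The weights are then balanced, with $B$ a clock and $Z$ dormant in all states. By Proposition~\ref{prop:index}(b) and (c), serving $Z$ when it is full gives $\Delta_Z=\gamma$, and serving $B$ at length $L-1$ gives $\Delta_B=\gamma$.

Apply \eqref{eq:pi} with a rational $\epsilon$ that is small enough for Proposition~\ref{prop:opt}. We also require that $2\epsilon/(1-\beta)<\gamma$, and that the dormant indices of the original queues stay below $1-\gamma$. All weights are rational. Multiplying them by a common denominator changes neither the optimal policies nor $WI_\beta$.

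2) \emph{The first action.} Let $t_0=P+3$. Take the state of the run of Proposition~\ref{prop:sim} at time $t_0$, empty the filler, and set $q_B=L-1$ and $q_Z=L$. Call this state $\hat q^e$. It is computable from $e$, and only $q_X$ depends on $e$. We use it as the initial state, and keep numbering the slots from $t_0$.

In $\hat q^e$ both counters are full, there is no pulse, and $q_H=P+3-m<P-1$. All queues other than $X$ and $Y$ are thus dormant. The actions $\{X,Y,Z\}$ and $\{X,Y,B\}$, which we call $\mathsf Z$ and $\mathsf B$, have $p=\gamma$ and $\psi=0$. Any other action leaves a channel idle, serves a dormant original queue, or serves both $B$ and $Z$. It therefore has $p\geq2\gamma$.

3) \emph{The two continuations.} After either $\mathsf Z$ or $\mathsf B$, the original queues are in the state of the run of Proposition~\ref{prop:sim} at time $t_0+1$. From then on we follow $\Pi$. The clock $B$ adds single pulses at the following times:
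\begin{itemize}
\item after $\mathsf Z$, at $t_0+1+iL$ for $i\geq0$, with residue $4$;
\item after $\mathsf B$, at $t_0+iL$ for $i\geq1$, with residue $3$.
\end{itemize}
Each of them lies in the first stage of a pass, where $v_1=0$. It is at least $P$ slots before the other pulses of that stage, whose offsets are at least $3P$. So Lemma~\ref{lem:stage} applies.

By Table~\ref{tab:pulses}, the new pulse adds one to $y$ if the pass starts in a column of $\{3,4,5\}$ after $\mathsf Z$, or of $\{2,3,4\}$ after $\mathsf B$. Otherwise it only makes $F$ skip. Since $d_r=1$ in these columns, the configuration stays admissible. By Proposition~\ref{prop:program} and Lemma~\ref{lem:stage}, both continuations are regular. By Proposition~\ref{prop:opt}, both are optimal from time $t_0+1$.

For both runs, the series in \eqref{eq:decomp}, discounted from $t_0$, is at most $\gamma+2\epsilon/(1-\beta)<2\gamma$. No first action other than $\mathsf Z$ or $\mathsf B$ is therefore optimal. Between these two, the better one is the one with the smaller value of $\sum_t\beta^t\psi(t)$.

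4) \emph{Comparison.} Until a pass starts in a column of $\{2,3,4,5\}$, both runs follow the orbit of $n_e$. They serve $X$, $Y$ and $H$ in the same slots, so they have the same $\psi$. If $e\notin E_2\cup E_5$, no pass ever starts in such a column, by Lemma~\ref{lem:conway} and Proposition~\ref{prop:program}(c). Both actions are then optimal.

If $e\in E_b$, the same two results show that some pass starts in such a column, and that the first one to do so starts in column $b$. Let it start at time $iL$, where $i\geq1$. For $b=2$, only the run after $\mathsf B$ skips $Y$, in slot $t_0+iL$. For $b=5$, only the run after $\mathsf Z$ skips $Y$, in slot $t_0+2+iL$.

This skip adds $\eta$ to $\psi$. The two runs then have the same $\psi$ up to slot $iL+3P-1$, hence for more than $P$ further slots. By \eqref{eq:P}, the later terms cannot make up the difference. So $\mathsf Z$ is the only optimal first action if $e\in E_2$, and $\mathsf B$ is the only one if $e\in E_5$.

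5) \emph{Conclusion.} Suppose that a computable policy were optimal from every $\hat q^e$. The set of $e$ for which its first action is $\mathsf Z$ would be decidable, would contain $E_2$, and would avoid $E_5$. This is impossible, which proves (a).

In $\hat q^e$, the three largest indices are those of $X$, $Y$ and $Z$. So $WI_\beta$ takes the action $\mathsf Z$, and by Proposition~\ref{prop:opt} it then follows the optimal continuation. It is therefore optimal from $\hat q^e$ if and only if $e\notin E_5$. Since $E_5$ is undecidable, this proves (b).

\end{document}
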